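\documentclass[12pt,a4paper,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\swapnumbers
\theoremstyle{definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{remark}[equation]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\Ex}{\mathbb E\,}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\B}[1]{\ensuremath{(\mathrm B_{#1})}}
\renewcommand{\Pr}[1]{\mathbb P\bigl(#1\bigr)}

\begin{document}

\title{Gaps between order statistics\\ in terms of hazard rate and odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ samples from a nondegenerate distribution $F$, the probabilities
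$\Pr{X_{n-k+1:n}-X_{n-k:n}>t}$ are completely monotone in $n$, for all $k$ and
$t$, if and only if $F$ has a density and its hazard rate is a Bernstein function
of the odds $\frac F{1-F}$. The normal distribution is an example. The $k$-th gap
is then distributed as the minimum of the first $n-k$ terms of an infinite
exchangeable sequence. We also find the criterion for each single $k$.
\end{abstract}

Tsirelson \cite{Ts} proved that, for an integrable distribution with increasing
hazard rate, the expected gap between the two largest of $n$ observations (the
winner's rent in a second-price auction) is completely monotone in $n$.
Completely monotone sequences have a standard probabilistic source: if
$Y_1,Y_2,\dots$ are exchangeable, then $\Pr{\min(Y_1,\dots,Y_m)>t}$ is completely
monotone in $m$. Is the gap itself such a minimum, in distribution? And what
about the second gap, the third, and so on? This note gives necessary and
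sufficient conditions.

Let $X_1,X_2,\dots$ be independent, with a common distribution function $F$ that
is not concentrated at one point. No moments are required. We write
$X_{1:n}\le\dots\le X_{n:n}$ for the first $n$ observations in increasing order,
count the gaps from the top,
\[
D_{n,k}=X_{n-k+1:n}-X_{n-k:n}\qquad\text{for } n>k\ge1\,,
\]
and put
\[
P_{n,k}(t)=\Pr{D_{n,k}>t}\,,\quad
J_n(t_1,\dots,t_k)=\Pr{D_{n,1}>t_1,\dots,D_{n,k}>t_k}\,.
\]
A function $h$ on $(0,\infty)$ is \emph{$r$-monotone} if $\nabla_\delta^jh\ge0$
for all $\delta>0$ and $j=0,\dots,r$, where
$\nabla_\delta h(w)=h(w)-h(w+\delta)$. For sequences we take $\delta=1$.
\emph{Completely monotone} means $r$-monotone for all $r$. The words
``increasing'' and ``decreasing'' are used in the weak sense.

Let $L=\inf\{x:F(x)>0\}$ and $M=\sup\{x:F(x)<1\}$. We call $F$ \emph{admissible}
if it is continuous on $\R$ and has a continuous derivative $f>0$ on $(L,M)$. In
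this case the odds $\omega(x)=\frac{F(x)}{1-F(x)}$ map $(L,M)$ bijectively onto
$(0,\infty)$, and the hazard rate becomes a function of the odds:
\[
\frac{f(x)}{1-F(x)}=\La\bigl(\omega(x)\bigr)\,,\qquad
\La:(0,\infty)\to(0,\infty)\,.
\]
The relevant condition is
\[
F\text{ is admissible, and }\nabla_\delta^j\La\le0
\text{ for all }\delta>0,\ j=1,\dots,k+1\,.\tag{$\mathrm B_k$}
\]
For smooth $\La$ it says that $\La'\ge0$, $\La''\le0$, and so on up to the order
$k+1$.

\begin{theorem}\label{th1}
For each $k\ge1$ the following are equivalent:

(a) Condition \B k holds;

(b) for every $t>0$ the sequence $\bigl(P_{n,k}(t)\bigr)_{n>k}$ is completely
monotone;

(c) for all real $t_1,\dots,t_k$ the sequence
$\bigl(J_n(t_1,\dots,t_k)\bigr)_{n>k}$ is completely monotone;

(d) there is an infinite exchangeable sequence $Y_1,Y_2,\dots$ such that, for
every $n>k$, $D_{n,k}$ is distributed as $\min(Y_1,\dots,Y_{n-k})$.
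\end{theorem}

Thus one gap controls all the gaps above it, even jointly. Condition \B1 means
exactly that $F$ has a log-concave density.\footnote{%
 A positive concave function on $(0,\infty)$ is increasing, so only concavity of
 $\La$ matters. Put $I(u)=f(F^{-1}(u))=(1-u)\La(\frac u{1-u})$. The
 correspondence between $\La$ and $I$ preserves affine functions and infima,
 hence concavity. Concavity of either $I$ or $\log f$ makes both locally
 Lipschitz, with $I'(F(x))=(\log f)'(x)$ almost everywhere; so one is concave if
 and only if the other is.}

The second theorem shows that the rank of the gap and the order of monotonicity
can be exchanged. For admissible $F$, the $k$-th gap is monotone of all orders if
and only if all gaps are monotone of order $k+1$.

\begin{theorem}\label{th2}
Let $F$ be admissible, and $k\ge1$.

(a) Condition \B k holds if and only if the sequences
$\bigl(P_{n,l}(t)\bigr)_{n>l}$ are $(k+1)$-monotone for all $l\ge1$, $t>0$. In
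this case all the sequences $\bigl(J_n(t_1,\dots,t_l)\bigr)_{n>l}$ are
$(k+1)$-monotone.

(b) The density is log-concave if and only if the sequences
$\bigl(P_{n,l}(t)\bigr)_{n>l}$ are logarithmically convex\footnote{%
 That is, $a_n^2\le a_{n-1}a_{n+1}$; zero terms are allowed.}
for all $l\ge1$, $t>0$. In this case all the sequences
$\bigl(J_n(t_1,\dots,t_l)\bigr)_{n>l}$ are logarithmically convex.
\end{theorem}

Recall that a Bernstein function is a smooth nonnegative function on $(0,\infty)$
whose derivative is completely monotone \cite[Ch.~3]{SSV}.

\begin{corollary}\label{cor1}
(a) The statements of Theorem \ref{th1} hold for all $k$ if and only if $F$ is
admissible and $\La$ is a Bernstein function. Every nonzero Bernstein function
arises in this way, from a distribution that is unique up to a shift.

(b) They hold for all $k$ if $M=\infty$ and $F$ has a smooth density $\E^{-\psi}$
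on $(L,\infty)$ with $\psi''$ completely monotone there. This covers the normal
and Gumbel distributions, and gamma distributions of shape at least $1$. They
also hold for the uniform and logistic distributions, and Weibull distributions
of shape at least $1$.

(c) For each $k\ge1$ there is a distribution that satisfies \B k but not
\B{k+1}. For $k=1$ the Laplace distribution is such.
\end{corollary}

\begin{corollary}\label{cor2}
Let $F$ have a log-concave density, $k\ge1$, and $0<t<M-L$.

(a) If the density is proportional to $\E^{bx}$ on $(L,M)$ for some $b\in\R$,
then $P_{n,k}(t)=\E^{kbt}F^n(M-t)$ for all $n>k$ (where $F(\infty)=1$).

(b) In every other case $P_{n,k}^2(t)<P_{n-1,k}(t)\,P_{n+1,k}(t)$ for all
$n\ge k+2$.
\end{corollary}

For admissible $F$, the hazard rate assumption of \cite{Ts} says that $\La$ is
increasing; the conclusion there concerns the expectation of the first
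gap.\footnote{%
 Convexity of $-\log(1-F)$, assumed in \cite{Ts}, does not suffice even for the
 expectation of the second gap. For $\min(Y,M)$ with $Y$ standard exponential and
 $0<M<\infty$ one finds $\Ex D_{n,2}=\frac12p^{n-1}\bigl(p+n(1-p)\bigr)$,
 $p=1-\E^{-M}$, which is strictly logarithmically concave in $n$.}
Stochastic ordering of gaps under a monotone hazard rate is classical
\cite{BP,HW}. Li \cite{Li} treats the decrease of the expected rent, and Watt
\cite{Wa} the concavity in $n$ of expected order statistics. For $k=1$, the
equivalence of (a) and (b) in Theorem \ref{th1} is close to two classical facts:
Khinchine's description of decreasing densities, and the description of
log-concavity by monotone likelihood ratios of shifts. The main new step, needed
for the lower gaps, is Prop.~\ref{smooth}.

We start by expressing our probabilities as moments. For admissible $F$ and
$t\ge0$ define $\tau_t:(0,1]\to(0,1]$ by $\tau_t(F(x))=F(x+t)$ for $x\in(L,M)$,
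and $\tau_t(1)=1$.

\begin{lemma}\label{basic}
Let $n=m+k$ with $m,k\ge1$, and $t,t_1,\dots,t_k\ge0$. Then
\begin{equation}\label{eqP}
P_{n,k}(t)=\binom nk\Ex V_t^m\,,\qquad\text{where }
V_t=F\bigl((X_{1:k}-t)-\bigr)\,.
\end{equation}
If $F$ is admissible, then
\begin{equation}\label{eqJ}
J_n(t_1,\dots,t_k)=\binom nk\int_0^1mu^{m-1}H_k(u)\,\D u\,,
\end{equation}
where $H_0=1$ and
\begin{equation}\label{eqH}
H_j=\widetilde H_j\circ\tau_{t_j}\,,\qquad
\widetilde H_j(u)=j\int_u^1H_{j-1}(v)\,\D v\,.
\end{equation}
\end{lemma}

\begin{proof}
The event $D_{n,k}>t$ occurs if and only if some $k$ observations exceed each of
the other $m$ by more than $t$. There is at most one such set of $k$
observations. Conditioning on their values gives \eqref{eqP}.

Let $F$ be admissible, and let $A_j$ be the event that $D_{j,i}>t_i$ for all
$i<j$. The same argument gives $J_n=\binom nk\Ex V^m$, where $V=F(X_{1:k}-t_k)$
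on $A_k$ and $V=0$ elsewhere. So it suffices to check that
\[
\Pr{A_j\cap\{X_{1:j}>x+t_j\}}=H_j(F(x))\qquad\text{for }x\in(L,M)\,.
\]
This is clear for $j=1$. For $j>1$, choose which of the $j$ observations is the
lowest, and condition on its value $y>x+t_j$. By induction, the other $j-1$ meet
their requirements with probability $H_{j-1}(F(y))$. Integration against
$\D F(y)$ gives \eqref{eqH}.
\end{proof}

For admissible $F$ there are no ties, so a negative $t_i$ may be replaced with
$0$. Also $P_{n,k}(t)=J_n(0,\dots,0,t)$, which corresponds to
$H_k=(1-\tau_t)^k$.

Denote by $\cC_k$ the set of all functions on $(0,1]$ of the form
\[
H(u)=\int_{(0,1]}\Bigl(1-\frac up\Bigr)_+^k\,\gamma(\D p)\,,
\]
where $\gamma$ is a positive measure of mass at most $1$. This mass equals
$H(0+)$, and by the beta integral
\begin{equation}\label{eqmom}
\binom{m+k}k\int_0^1mu^{m-1}H(u)\,\D u=\int_{(0,1]}p^m\,\gamma(\D p)
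\qquad\text{for }m\ge1\,.
\end{equation}
In particular, $H$ determines $\gamma$, and the sequence \eqref{eqmom} is
completely monotone. By the \emph{$l$-profile} of a function $H$ we mean the
function $h$ on $(0,\infty)$ given by
\[
H(u)=(1-u)^l\,h\Bigl(\frac u{1-u}\Bigr)\qquad\text{for }0<u<1\,.
\]
We will also use the smoothing
\[
g^{[\eps]}(w)=\int g(w+\eps v)\chi(v)\,\D v\,,
\]
where $\chi$ is a fixed smooth probability density supported in $[1,2]$. It turns
the sign conditions on differences of a continuous function $g$ into the
corresponding sign conditions on derivatives of $g^{[\eps]}$.

The next lemma adapts the theorems of Williamson \cite{Wil} and Hausdorff
\cite[Ch.~III]{Wid}. Related moment problems, for convex and higher convex
distribution functions, are solved by Gnedin and Pitman \cite{GP}.

\begin{lemma}\label{cone}
Let $k\ge1$.

(a) A function $H$ with $H(1)=0$ belongs to $\cC_k$ if and only if its
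$k$-profile is $(k+1)$-monotone and does not exceed $1$.

(b) If a random variable $V$ takes values in $[0,1]$ and the sequence
$\bigl(\binom{m+k}k\Ex V^m\bigr)_{m\ge1}$ is completely monotone, then the
function $u\mapsto\Pr{V>u}$ belongs to $\cC_k$.
\end{lemma}

\begin{proof}
(a) By Williamson's theorem, a function $h:(0,\infty)\to[0,1]$ is
$(k+1)$-monotone if and only if
\begin{equation}\label{eqW}
h(w)=\int_{[0,\infty)}(1-cw)_+^k\,\sigma(\D c)
\end{equation}
for a positive measure $\sigma$ of mass at most $1$.\footnote{%
 The theorem is usually stated in terms of derivatives. Our $h$ is monotone and
 midpoint convex, hence continuous. Apply the theorem to $h^{[\eps]}$ and let
 $\eps\to0$, using weak compactness of the measures of mass at most $1$ on
 $[0,\infty]$.}
It remains to note that the $k$-profile of $(1-\frac up)_+^k$ is $(1-cw)_+^k$
with $c=\frac{1-p}p$.

(b) Let $\eta$ be the minimum of $k$ independent random variables uniform on
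$(0,1)$, so that $\Pr{p\eta>u}=(1-\frac up)_+^k$ and
$\Ex\eta^m=1/\binom{m+k}k$. Hausdorff's theorem gives a finite positive measure
$\rho$ on $[0,1]$ with $\binom{m+k}k\Ex V^m=\int p^{m-1}\rho(\D p)$ for $m\ge1$.
Therefore
\[
\Ex\bigl(Vg(V)\bigr)=\int\Ex\bigl(\eta\,g(p\eta)\bigr)\,\rho(\D p)
\]
for all polynomials $g$, and hence for all Borel $g\ge0$ on $[0,1]$. Taking the
indicator of $\{0\}$ we get $\rho(\{0\})=0$. Taking $g(v)=1/v$ for $v>u$ and
$g(v)=0$ otherwise, we get the required representation with
$\gamma(\D p)=p^{-1}\rho(\D p)$. The mass of $\gamma$ is $\Pr{V>0}\le1$.
\end{proof}

Of the two operations in \eqref{eqH}, integration is harmless. The issue is
composition with $\tau_t$, which we now rewrite in terms of the odds. Since
$\omega'=(1+\omega)\La(\omega)$, we have $\omega(x+t)=T_t(\omega(x))$, where
$T_tw\in[w,\infty]$ is determined by
\begin{equation}\label{eqT}
\int_w^{T_tw}\frac{\D v}{(1+v)\La(v)}=t\,,
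\end{equation}
and $T_tw=\infty$ if the integral over $(w,\infty)$ does not exceed $t$. If
$H(1)=0$ and $H$ has $l$-profile $h$, then $H\circ\tau_t$ has $l$-profile
\begin{equation}\label{eqh}
h_t(w)=\Bigl(\frac{1+w}{1+T_tw}\Bigr)^l\,h(T_tw)\,,
\end{equation}
understood as $0$ when $T_tw=\infty$. Formulas \eqref{eqT} and \eqref{eqh} make
sense for every positive continuous $\La$.

We treat the smooth case first, as it contains the whole idea. Along the flow
$T_t$, the signed derivatives of $h_t$ satisfy a triangular linear system with
nonnegative off-diagonal coefficients, and it is a standard fact that such a
system preserves positivity.

\begin{proposition}\label{smooth}
Let $l\ge k\ge1$. Let $\La>0$ be smooth and bounded on $(0,\infty)$, with
$\La_r:=(-1)^{r-1}\La^{(r)}\ge0$ for $r=1,\dots,k+1$. If $h$ is smooth and
$(k+1)$-monotone, then so is $h_t$ for every $t\ge0$.
\end{proposition}

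\begin{proof}
As $\La$ is bounded, $T_tw$ is finite, and $h_t(w)$ is smooth in $(t,w)$. We have
$h_{t+s}=(h_t)_s$. Differentiation at $s=0$ gives
\[
\partial_th_t=-\La g\,,\qquad\text{where }g=lh_t-(1+w)\,\partial_wh_t\,.
\]
Put $a_j(t,w)=(-\partial_w)^jh_t(w)$. Then
\[
g_j:=(-\partial_w)^jg=(l-j)a_j+(1+w)a_{j+1}\,,
\]
and by the Leibniz rule
$\partial_ta_j=-\La g_j+\sum_{i<j}\binom ji\La_{j-i}\,g_i$. Since
$a_{j+1}=-\partial_wa_j$, this reads
\begin{multline*}
\bigl(\partial_t-(1+w)\La\,\partial_w\bigr)a_j=\\
=-(l-j)\La a_j+\sum_{i=0}^{j-1}\binom ji\La_{j-i}
\bigl((l-i)a_i+(1+w)a_{i+1}\bigr)\,.
\end{multline*}
The right-hand side involves only $a_0,\dots,a_j$. For $j\le k+1$ all
coefficients inside the sum are nonnegative, because $i\le k\le l$.

Fix $t,w$ and let $y_j(s)=a_j(s,T_{t-s}w)$ for $0\le s\le t$. The left-hand side
above, taken at $(s,T_{t-s}w)$, is $y_j'(s)$. So, for $j=0,\dots,k+1$,
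\[
y_j'=c_{jj}\,y_j+\sum_{i<j}c_{ji}\,y_i\,,\qquad y_j(0)\ge0\,,
\]
with continuous coefficients, and $c_{ji}\ge0$ for $i<j$. If
$y_0,\dots,y_{j-1}\ge0$, then $y_j(s)\exp\bigl(-\int_0^sc_{jj}\bigr)$ is
increasing, whence $y_j\ge0$. By induction $a_j(t,w)=y_j(t)\ge0$ for all
$j\le k+1$.
\end{proof}

Next we drop smoothness and boundedness. The flow may now reach infinity in
finite time, as happens when $M<\infty$.

\begin{lemma}\label{flow}
Assume \B k, and let $l\ge k\ge1$, $t\ge0$. If $h:(0,\infty)\to[0,1]$ is
$(k+1)$-monotone, then $h_t$ is $(k+1)$-monotone with values in $[0,1]$. In
particular, $H\in\cC_k$ implies $H\circ\tau_t\in\cC_k$.
\end{lemma}

\begin{proof}
Let $\beta(w)=\frac w{1+\eps w}$ and $\La^\eps=\La^{[\eps]}\circ\beta$. This
function is positive, smooth and bounded, and $\La^\eps\to\La$ locally uniformly
as $\eps\to0$. Its $j$-th derivative is a sum, with positive coefficients, of
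terms
\[
\bigl((\La^{[\eps]})^{(i)}\circ\beta\bigr)\,\beta^{(j_1)}\cdots\beta^{(j_i)}\,,
\qquad j_1+\dots+j_i=j\,,\quad j_1,\dots,j_i\ge1\,.
\]
For $1\le j\le k+1$ each term has the sign $(-1)^{i-1}(-1)^{j-i}=(-1)^{j-1}$.
Thus Prop.~\ref{smooth} applies to $\La^\eps$ and $h^{[\eps]}$. With $T_t^\eps$
the flow of $\La^\eps$, it shows that the function
\[
w\mapsto\Bigl(\frac{1+w}{1+T^\eps_tw}\Bigr)^l\,h^{[\eps]}(T^\eps_tw)
\]
is $(k+1)$-monotone. It is enough to show that this function converges to $h_t$
pointwise.

For $v\in(w,\infty)$, the inequality $T_tw>v$ (respectively, $T_tw<v$) means that
the integral in \eqref{eqT}, taken over $(w,v)$, is less (respectively, greater)
than $t$. These strict inequalities persist for small $\eps$. Hence
$T_t^\eps w\to T_tw$ in $(0,\infty]$. If $T_tw<\infty$, we use the locally
uniform convergence $h^{[\eps]}\to h$. If $T_tw=\infty$, the first factor tends
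to $0$ and the second is bounded.

The last claim follows by Lemma \ref{cone}(a), with $l=k$.
\end{proof}

One more lemma is needed for logarithmic convexity. Let $\cS$ be the set of
bounded convex functions $(0,\infty)\to[0,\infty)$ that vanish on $[1,\infty)$;
they are decreasing. Item (b) below is the convex counterpart of a moment
inequality of Borell \cite{Bo}, and its proof is the usual count of sign changes,
as in \cite{KPB}.

\begin{lemma}\label{convex}
Let $S\in\cS$ and $l\ge1$.

(a) The function $u\mapsto\bigl(\int_u^\infty S^l(v)\,\D v\bigr)^{1/(l+1)}$
belongs to $\cS$.

(b) The numbers $a_m=\binom{m+l}l\int_0^\infty mu^{m-1}S^l(u)\,\D u$ satisfy
$a_m^2\le a_{m-1}a_{m+1}$ for $m\ge2$. The inequality is strict unless
$S(u)=c(1-\frac up)_+$ for some $c\ge0$, $p>0$.
\end{lemma}

\begin{proof}
We may assume that $\{S>0\}=(0,q)$ with $q>0$.

(a) Let $G(u)=\int_u^\infty S^l$. On $(0,q)$ the function $S$ is locally
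Lipschitz, and $S'<0$ wherever it exists. Bounding $S$ from below by its tangent
line we get $G\ge\frac{S^{l+1}}{(l+1)|S'|}$ at such points. Consequently
\[
\Bigl(\frac{S^{l+1}}G\Bigr)'=\frac{S^{2l+1}-(l+1)S^l|S'|\,G}{G^2}\le0
\quad\text{almost everywhere on }(0,q)\,.
\]
So $(G^{1/(l+1)})'=-\frac1{l+1}(S^{l+1}/G)^{l/(l+1)}$ is negative and increasing
on $(0,q)$. As $G$ is continuous and vanishes on $[q,\infty)$, the claim follows.

(b) Choose $c,p>0$ with $a_{m-1}=c^lp^{m-1}$ and $a_{m+1}=c^lp^{m+1}$, and put
$d(u)=S^l(u)-c^l(1-\frac up)_+^l$. By the beta integral,
\[
\int_0^\infty u^{m-2}d(u)\,\D u=\int_0^\infty u^md(u)\,\D u=0\,.
\]
If $d\ge0$, then $d=0$, which is the case of equality. Otherwise, by convexity,
the set $\{d<0\}=\{u>0:S(u)<c(1-\frac up)\}$ is an interval $(\alpha,\beta)$ with
$0\le\alpha<\beta\le p$. Then
\[
0<\int_0^\infty u^{m-2}(u-\alpha)(u-\beta)\,d(u)\,\D u
=-(\alpha+\beta)\int_0^\infty u^{m-1}d(u)\,\D u\,,
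\]
that is, $a_m<c^lp^m=\sqrt{a_{m-1}a_{m+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
(a)$\Rightarrow$(c). We may assume that all $t_i\ge0$. We have
$\widetilde H_1(u)=1-u$, so $\widetilde H_1\in\cC_1$. For $j\le k$, Condition
\B k implies \B j, so $\widetilde H_j\in\cC_j$ implies $H_j\in\cC_j$ by Lemma
\ref{flow}. In turn, $H_j\in\cC_j$ implies $\widetilde H_{j+1}\in\cC_{j+1}$,
since
\[
(j+1)\int_u^1\Bigl(1-\frac vp\Bigr)_+^j\D v=p\Bigl(1-\frac up\Bigr)_+^{j+1}
\qquad\text{for }0<p\le1\,.
\]
Thus $H_k\in\cC_k$, and (c) follows from \eqref{eqJ} and \eqref{eqmom}.

(c)$\Rightarrow$(b). Take $t_1,\dots,t_{k-1}$ negative.

(b)$\Rightarrow$(a). Letting $t\to0+$ we see that (b) holds for $t=0$ too. By
\eqref{eqP} and Lemma \ref{cone}(b), for every $t\ge0$ the function
$u\mapsto\Pr{V_t>u}$ belongs to $\cC_k$. In particular it is convex and tends to
$0$ as $u\to1$, and $V_t$ has no atoms in $(0,1)$.

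First, $F$ is continuous. Indeed, if $F$ has an atom at $x$, then $V_0$ has an
atom at $F(x-)<1$, whence $F(x-)=0$. Then $0<F(x)<1$ by nondegeneracy, and
$\Pr{V_0>u}=(1-F(x))^k$ for $0<u<F(x)$. But a convex function that equals a
positive constant on an interval cannot tend to $0$ afterwards.

Second, $F$ is strictly increasing on $(L,M)$. Otherwise $\{x:F(x)=u\}=[a,b]$ for
some $u\in(0,1)$ and $a<b$. For $t=b-a$ the event $b<X_{1:k}\le b+t$ has positive
probability and implies $V_t=u$, which is impossible.

So $\omega$ is a homeomorphism of $(L,M)$ onto $(0,\infty)$, and
$\Pr{V_t>F(x)}=(1-F(x+t))^k$ for $x\in(L,M)$. With $\phi=-\log(1-F)$, the
$k$-profile $q_t$ of $u\mapsto\Pr{V_t>u}$ is given by
\[
q_t\bigl(\omega(x)\bigr)=\exp\bigl(-k(\phi(x+t)-\phi(x))\bigr)\,.
\]
It is $(k+1)$-monotone by Lemma \ref{cone}(a). In particular it is decreasing,
for every $t$, so the continuous function $\phi$ is midpoint convex, hence
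convex, on $(L,M)$. Being also strictly increasing, $\phi$ has a finite positive
right derivative there. Define $\La$ by $\La(\omega(x))=\phi'_+(x)$. Then
\[
\La(w)=\lim_{t\to0+}\frac{1-q_t(w)}{kt}\qquad\text{for all }w>0\,,
\]
whence $\nabla_\delta^j\La\le0$ for $j=1,\dots,k+1$. As $k+1\ge2$, the function
$\La$ is increasing and midpoint concave, therefore continuous. Thus $\phi$ is
continuously differentiable on $(L,M)$, $F$ is admissible, and \B k holds.

(d)$\Rightarrow$(b). By exchangeability, the $j$-th difference $\nabla_1^j$ of
the sequence $m\mapsto\Pr{Y_1,\dots,Y_m>t}$ equals
\[
\Pr{Y_1,\dots,Y_m>t;\ Y_{m+1},\dots,Y_{m+j}\le t}\ge0\,.
\]

(a)$\Rightarrow$(d). By Lemma \ref{flow}, the function $G_t=(1-\tau_t)^k$ belongs
to $\cC_k$. Let $\gamma_t$ be its measure, so that
$P_{m+k,k}(t)=\int p^m\gamma_t(\D p)$ for $m\ge1$. We claim that
\begin{equation}\label{eqst}
\gamma_{t+s}\bigl((p,1]\bigr)\le\gamma_t\bigl((p,1]\bigr)
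\qquad\text{for }s,t\ge0,\ 0<p<1\,.
\end{equation}
Write $G_t=G^-+G^+$, according to the restrictions of $\gamma_t$ to $(0,p]$ and
to $(p,1]$. Then $G_{t+s}=G^-\circ\tau_s+G^+\circ\tau_s$. Both terms belong to
$\cC_k$ by Lemma \ref{flow}, and their measures add up to $\gamma_{t+s}$ by
\eqref{eqmom}. Since $\tau_s(u)\ge u$, the first term vanishes on $[p,1]$, so its
measure does not charge $(p,1]$. The second term is bounded by $\gamma_t((p,1])$,
and so is the total mass of its measure. This proves \eqref{eqst}.

Take $U_0,U_1,\dots$ independent and uniform on $(0,1)$, and put (with
$\sup\emptyset=0$)
\begin{align*}
Z_t&=\sup\bigl\{p\in(0,1):\gamma_t((p,1])>U_0\bigr\}\,,\\
Y_i&=\sup\bigl\{s\in\mathbb Q:s>0,\ Z_s>U_i\bigr\}\qquad\text{for }i\ge1\,.
\end{align*}
The distribution of $Z_t$, restricted to $(0,1]$, is $\gamma_t$, and $Z_t$ is
decreasing in $t$ by \eqref{eqst}. Given $U_0$, the $Y_i$ are independent and
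identically distributed; hence they are exchangeable. For $t\ge0$, as rational
$s$ decreases to $t$,
\[
\Pr{Y_1,\dots,Y_m>t}=\lim\Ex Z_s^m=\lim P_{m+k,k}(s)=P_{m+k,k}(t)\,.
\]
The case $m=1$ shows that the $Y_i$ are finite almost surely, and (d) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Again we may assume that all $t_i\ge0$. Let $\Gamma_m$ be the partial sums of
independent standard exponential variables, and let $\Gamma'$ be an independent
copy of $\Gamma_{l+1}$. The function $\binom{m+l}lmu^{m-1}(1-u)^l$ is the density
of $\Gamma_m/(\Gamma_m+\Gamma')$, so \eqref{eqJ} becomes
\begin{equation}\label{eqG}
J_{m+l}(t_1,\dots,t_l)=\Ex h(\Gamma_m/\Gamma')\,,\qquad
\text{$h$ being the $l$-profile of $H_l$.}
\end{equation}

(a) Assume \B k. For $l\le k$, Theorem \ref{th1} applies. Let $l>k$. We claim
that for $j=k,\dots,l$ the $j$-profile of $H_j$ is $(k+1)$-monotone with values
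in $[0,1]$. For $j=k$ this holds since $H_k\in\cC_k$. If $H_{j-1}$ has
$(j-1)$-profile $g$, then $\widetilde H_j$ has $j$-profile
\[
w\mapsto j\int_0^1z^{j-1}g\Bigl(\frac{1+w}z-1\Bigr)\,\D z\,,
\]
which inherits both properties from $g$. Lemma \ref{flow} carries them over to
$H_j$, and the claim follows by induction.

Thus $h$ in \eqref{eqG} is $(k+1)$-monotone. By smoothing,
$\nabla_{\delta_1}\cdots\nabla_{\delta_j}h\ge0$ for $j\le k+1$ and arbitrary
positive steps. The $j$-th difference of the sequence \eqref{eqG} is
\[
\Ex(\nabla_{\delta_1}\cdots\nabla_{\delta_j}h)(\Gamma_m/\Gamma')\,,\qquad
\delta_i=(\Gamma_{m+i}-\Gamma_{m+i-1})/\Gamma'\,,
\]
and so it is nonnegative for $j\le k+1$.

Conversely, let all the sequences $(P_{n,l}(t))_n$ be $(k+1)$-monotone. With
$\phi=-\log(1-F)$ and $\xi=\omega^{-1}(\Gamma_m/\Gamma')$, \eqref{eqG} gives
\[
P_{m+l,l}(t/l)=\Ex\exp\bigl(-l(\phi(\xi+t/l)-\phi(\xi))\bigr)\,.
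\]
If $l\to\infty$ and $m/l\to w\in(0,\infty)$, then $\xi\to\omega^{-1}(w)$ in
probability. Since $\phi'$ is continuous, bounded convergence yields
\begin{equation}\label{eqlim}
P_{m+l,l}(t/l)\to\E^{-t\La(w)}\,.
\end{equation}
A $j$-th difference with a positive integer step is a sum of $j$-th differences
with step $1$. Taking $m=\lfloor lw\rfloor+i\lfloor l\delta\rfloor$,
$i=0,\dots,j$, we conclude that $\E^{-t\La}$ is $(k+1)$-monotone for every $t>0$.
Now \B k follows from $\La=\lim_{t\to0+}(1-\E^{-t\La})/t$.

(b) Assume \B1, and extend $\tau_t$ by $1$ and $H_j,\widetilde H_j$ ($j\ge1$) by
$0$ to $(1,\infty)$. By Lemma \ref{flow}, $1-\tau_t\in\cC_1$. So $\tau_t$ is
concave, and $S\in\cS$ implies $S\circ\tau_t\in\cS$. Starting with
$\widetilde H_1\in\cS$ and using Lemma \ref{convex}(a), we get $H_j^{1/j}\in\cS$
for all $j\ge1$. Logarithmic convexity follows from \eqref{eqJ} and Lemma
\ref{convex}(b).

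Conversely, a bounded logarithmically convex sequence of nonnegative numbers is
convex, and therefore decreasing. So Item (a) with $k=1$ gives \B1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
(a) A Bernstein function satisfies the inequalities of \B k for all $k$.
Conversely, if $\La$ satisfies them, then each $\La^{[\eps]}$ is a Bernstein
function, and so is their pointwise limit $\La$ \cite[Ch.~3]{SSV}. A nonzero
Bernstein function is positive and continuous. For any positive continuous $\La$,
the admissible distributions that have this $\La$ are exactly those given by
\[
F\bigl(x(w)\bigr)=\frac w{1+w}\,,\qquad
x(w)=\text{const}+\int_1^w\frac{\D v}{(1+v)\La(v)}\,.
\]

(b) For $t>0$ the ratio $r_t(x)=f(x+t)/f(x)$ satisfies
$-r_t'(x)=r_t(x)\int_0^t\psi''(x+s)\,\D s$. By the Leibniz rule and induction,
$r_t$ is completely monotone on $(L,\infty)$. Hence so is the smooth function
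$\mu=(1-F)/f=\int_0^\infty r_t\,\D t$.

We regard $x$ as a function of $w=\omega(x)$; then
$\frac{\D x}{\D w}=\frac{\mu(x)}{1+w}$. Consider the functions $(1+w)^{-j}g(x)$,
where $j\ge0$ and $g$ is smooth and completely monotone in $x$. Since
\[
-\frac\D{\D w}\,\frac{g(x)}{(1+w)^j}=\frac{jg(x)-\mu(x)g'(x)}{(1+w)^{j+1}}\,,
\]
this class is preserved by $-\frac\D{\D w}$, and all its members are completely
monotone in $w$. In particular, the function $\Psi(w)=\psi'(x)$ has the
completely monotone derivative $\mu(x)\psi''(x)/(1+w)$.

An integrable log-concave function vanishes at infinity, so
$f(x)=\int_x^\infty\psi'(y)f(y)\,\D y$. The integral converges absolutely,
because $\psi'$ is increasing. The substitution $z=\frac{1-F(y)}{1-F(x)}$ gives
\[
\La(w)=\int_0^1\Psi\Bigl(\frac{1+w}z-1\Bigr)\,\D z\,.
\]
Thus $\La$ inherits from $\Psi$ the inequalities $\nabla_\delta^j\La\le0$ for all
$j\ge1$.

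For the standard normal, Gumbel and gamma (of shape $a\ge1$) distributions,
$\psi''(x)$ is $1$, $\E^{-x}$ and $(a-1)/x^2$, respectively. For the standard
uniform, logistic and Weibull (of shape $a\ge1$) distributions, $\La(w)$ is
\[
1+w\,,\qquad\frac w{1+w}\qquad\text{and}\qquad a\bigl(\log(1+w)\bigr)^{1-1/a}\,,
\]
respectively, and these are Bernstein functions.

(c) Take $\La(w)=1-(1-w)_+^k$. The function $(1-w)_+^k$ is $(k+1)$-monotone. It
is not $(k+2)$-monotone, for otherwise \eqref{eqW}, with $k+1$ in place of $k$,
would make it $k$ times continuously differentiable. For $k=1$ we get
$\La(w)=\min(w,1)$, which corresponds to the density $\frac12\E^{-|x|}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The numbers $P_{m+k,k}(t)$ are the $a_m$ of Lemma \ref{convex}(b) for $l=k$ and
$S=1-\tau_t$. This function is positive exactly on $(0,p)$, where $p=F(M-t)>0$,
and
\[
S'\bigl(F(x)\bigr)=-\frac{f(x+t)}{f(x)}\qquad\text{for }L<x<M-t\,.
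\]

(a) Here $S(u)=\E^{bt}p\,(1-\frac up)_+$, so $a_m=\E^{kbt}p^{m+k}$.

(b) If equality holds for some $n$, then $S$ is affine on $(0,p)$ by Lemma
\ref{convex}(b). So, whenever $L<x<y<M-t$, the concave function $\log f$ has
equal increments over $[x,x+t]$ and $[y,y+t]$, and is therefore affine on
$[x,y+t]$. Hence it is affine on $(L,M)$, which is the case (a).
\end{proof}

\begin{remark}
A Bernstein function is the Laplace exponent of a (possibly killed) subordinator
\cite[Ch.~5]{SSV}. In the situation of Corollary \ref{cor1}(a) this subordinator
can be recovered from the exchangeable sequences. Let $Z^{(k)}_t$ be the random
variable $Z_t$ built for the $k$-th gap in the proof of Theorem \ref{th1}. By
\eqref{eqlim}, $\Ex(Z^{(k)}_{t/k})^m\to\E^{-t\La(w)}$ as $k\to\infty$,
$m/k\to w$. So, for each $t>0$, $-k\log Z^{(k)}_{t/k}$ converges in distribution
on $[0,\infty]$ to the value of the subordinator at time $t$.
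\end{remark}

\begin{remark}
Items (c) and (d) of Theorem \ref{th1} cannot be merged: $(D_{n,1},D_{n,2})$ need
not be distributed as the coordinatewise minimum of the first $n-2$ terms of an
infinite exchangeable sequence of random vectors.

Take the density proportional to $\E^{-x}$ on $(0,1)$. Here $\La$ is affine and
increasing, so \B k holds for all $k$. Lemma \ref{basic} gives
\[
J_n(t_1,t_2)=\E^{-t_1-2t_2}F^n(1-t_1-t_2)\qquad\text{for }t_1,t_2\ge0\,.
\]
If such vectors existed, de Finetti's theorem would give a random bivariate
survival function $\Sigma$ with $\Ex\Sigma^m(t_1,t_2)=J_{m+2}(t_1,t_2)$ for all
$m\ge1$. These moments force $\Sigma(t_1,t_2)=F(1-t_1-t_2)$ with a probability
that tends to $1$ as $t_1,t_2\to0$. The inequality
$\Sigma(t,t)\ge\Sigma(t,0)+\Sigma(0,t)-1$ would then give
$F(1-2t)+F(1)\ge2F(1-t)$ for small $t>0$, whereas $F$ is strictly concave on
$[0,1]$.
\end{remark}

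\end{document}
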